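# The Worst-Case Loss of Multiplexing in Cascaded Hypothesis Testing of Ergodic Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-hop hypothesis testing under expected rate constraints, with decisions at the relay and the receiver. Hamad, Wigger, and Sarkiss proved that multiplexing fixed-length schemes is optimal when i.i.d. observations that form a Markov chain across the terminals are tested against independence. We determine how far multiplexing can be improved when the alphabets are finite, the null hypothesis is stationary ergodic, and the alternative is i.i.d. or stationary finite-state (hidden) Markov. For every pair of type-I error constraints $\epsilon_1,\epsilon_2$ we find the exact worst-case factor in the exponents. Its supremum is $e/(e-1)\approx1.58$ for equal constraints and $1/(1-e^{-1/2})\approx2.54$ for unequal ones. Measured in rate, the loss is unbounded. The extremal sources have one step of memory and give up the Markov chain, the product alternative, or both. If both are kept, one step of memory can still make multiplexing strictly suboptimal, for every pair of constraints. For $\epsilon_1<\epsilon_2\le1/2$, the relay's exponent can then be nearly doubled at no cost to the receiver.

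**Index Terms.** Distributed hypothesis testing, two-hop network, expected rate, ergodic sources, error exponents.

## I. Introduction

In a sensor network with short-range links, measurements travel along a chain of terminals, and several of them may have to decide whether the monitored system is in its normal state. The basic model has a transmitter, a relay, and a receiver. The last two are decision centers. Each tolerates a given type-I error probability and seeks the fastest exponential decay of its type-II error probability.

For i.i.d. observations and a maximum rate constraint, testing against independence was solved over one hop by Ahlswede and Csiszár [3]. It was solved over two hops, under a Markov chain, in [4], [5]. Salehkalaibar and Wigger [6] constrained the *expected* rate. They showed that it is optimal to stay silent with probability $\epsilon$, which boosts the rate by $(1-\epsilon)^{-1}$. Hamad, Wigger, and Sarkiss solved the two-hop problem for $\epsilon_1+\epsilon_2\le1$ in [1], and for all constraints and more hops in [2]. Their optimal strategy is *multiplexing*: the transmitter selects a set of centers and serves it with a fixed-length scheme of vanishing type-I error.

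Multiplexing makes sense for nearly any source, but these converses assume i.i.d. observations, the Markov chain, and a product alternative. For sources with memory, the closest work we know is [7], which gives achievable single-hop exponents under a maximum rate constraint.

In this paper we prove a converse that needs none of the three assumptions. It bounds the advantage of any code over multiplexing by an explicit function of $\epsilon_1,\epsilon_2$. We construct sources showing that this function cannot be improved. We also show that the characterization in [1] fails when only the i.i.d. assumption is removed.

Our sources contain a phase that is hidden from the transmitter. Such a phase is known to destroy strong converses, for example on periodic channels [8]. This effect alone need not help against multiplexing. If exactly one of $m$ descriptions is useful, then guessing it succeeds with probability $1/m$, but sending all $m$ with probability $1/m$ does equally well at the same expected rate. We therefore make further descriptions worth less per bit than the first.

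The proofs borrow several ideas. Packing blocks in an ergodic process goes back to Ornstein and Weiss [9] and Kieffer [10]. Lemma 2 is a form of the leftover hash lemma [11]. Incident pairs over a finite field are a standard example of non-extractable mutual information [12], and Lemma 3 uses the Stein–Tomas interpolation argument over finite fields, as in [13].

*Notation:* Logarithms are binary, $[m]=\{1,\dots,m\}$, and $\mathrm{len}(\mathsf M)$ is the length of a bit-string $\mathsf M$. We write $R=(R_1,R_2)$, $\theta=(\theta_1,\theta_2)$, $\epsilon_+=\max\{\epsilon_1,\epsilon_2\}$, and $\epsilon_-=\min\{\epsilon_1,\epsilon_2\}$.

## II. System Model

The process $(X_t,Y_t,Z_t)_{t\in\mathbb Z}$ has finite alphabets. Its law is $P$ under $\mathcal H=0$ and $Q$ under $\mathcal H=1$. The source is *admissible* if $P$ is stationary and ergodic, $Q$ is stationary, and for some constant $C_0\ge1$ and all finite words $u,v$,
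$$Q(uv)\le C_0\,Q(u)Q(v).\tag{1}$$
An i.i.d. law satisfies (1) with $C_0=1$. A stationary finite-state hidden Markov law satisfies it with $1/C_0$ equal to the smallest positive state probability.

The transmitter sends $\mathsf M_1=\phi_1(X^n)$, and the relay sends $\mathsf M_2=\phi_2(\mathsf M_1,Y^n)$. Center 1, the relay, decides from $(\mathsf M_1,Y^n)$. Center 2, the receiver, decides from $(\mathsf M_2,Z^n)$. A center *accepts* when it declares $\mathcal H=0$. Let $\alpha_{j,n}$ be the $P$-probability that center $j$ rejects, and $\beta_{j,n}$ the $Q$-probability that it accepts. Throughout, $\epsilon_1,\epsilon_2\in(0,1)$ are fixed.

**Definition 1.** The region $\mathcal E^*(R)$ consists of all $\theta\in[0,\infty)^2$ for which some sequence of codes satisfies, for $j=1,2$,
$$\varlimsup\frac{\mathbb E_P[\mathrm{len}(\mathsf M_j)]}{n}\le R_j,\qquad \varlimsup\alpha_{j,n}\le\epsilon_j,\qquad \varliminf\frac1n\log\frac1{\beta_{j,n}}\ge\theta_j .$$
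The region $\mathcal E_0(R)$ is defined in the same way, with maximum lengths in place of expected lengths and with $\alpha_{j,n}\to0$.

This definition allows $o(n)$ extra bits, which does not change the region found in [1]. By a diagonal argument, both notions are closed under limits in $(R,\theta)$.

**Definition 2.** The *multiplexing region* $\mathcal E_{\rm mux}(R)$ consists of all $\theta$ for which there are a probability vector $(p_{\mathcal I})_{\mathcal I\subseteq\{1,2\}}$ and rate pairs $R_{\mathcal I}$ such that
$$\sum_{\mathcal I\ni j}p_{\mathcal I}\ge1-\epsilon_j\quad(j=1,2),\qquad \sum_{\mathcal I}p_{\mathcal I}R_{\mathcal I}\le R,$$
and $(\theta_j\mathbb 1\{j\in\mathcal I\})_{j=1,2}\in\mathcal E_0(R_{\mathcal I})$ whenever $p_{\mathcal I}>0$.

If $\max_{x^n}P(X^n=x^n)\to0$, the transmitter can select $\mathcal I$ through a partition of $\mathcal X^n$ and announce it with a flag, as in [1, Sec. IV]. Then $\mathcal E_{\rm mux}(R)\subseteq\mathcal E^*(R)$. In the setting of [1], its Theorem 1 says that equality holds.

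**Definition 3.** A source is a *one-step source* if:

- $Q$ is i.i.d.;
- $P$ is a stationary Markov chain in time whose symbols up to time $t$ are independent of those from time $t+2$ on;
- each terminal's own sequence is i.i.d., with the same law under both hypotheses.

One-step sources are admissible.

## III. Main Results

Let $c_\epsilon:[0,\infty)\to[0,1)$ be the piecewise linear function with $c_\epsilon(k)=1-\epsilon^k$ at the integers $k\ge0$. It is strictly increasing, concave, and 1-Lipschitz. Let $\kappa_\epsilon$ be its inverse, and define
$$\psi(\tau)=(1-\epsilon_+)\,\kappa_{\epsilon_+}(\tau)+(\epsilon_+-\epsilon_-)\,\kappa_{\epsilon_-}(\tau),\qquad 0\le\tau<1.\tag{2}$$
This function increases continuously from $0$ to $\infty$. By the next two theorems, it is the worst-case factor in rate that multiplexing needs in order to reach a fraction $\tau$ of the optimal exponents.

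**Theorem 1.** For every admissible source, all rates $R$, and all $\tau\in[0,1)$,
$$\tau\,\mathcal E^*(R)\subseteq\mathcal E_{\rm mux}(\psi(\tau)R).$$

*Proof:* See Section V. ∎

**Theorem 2.** For all $\epsilon_1,\epsilon_2$ and $\gamma\in(0,1)$ there are a one-step source, rates $R$, and $\theta\in\mathcal E^*(R)$ such that, for all $\tau\in(\gamma,1]$ and $L\ge0$,
$$\tau\theta\in\mathcal E_{\rm mux}(LR)\quad\Longrightarrow\quad L\ge\psi(\tau-\gamma).$$
If $\epsilon_1=\epsilon_2$, either one of the following can be required in addition:

(a) $X^n\to Y^n\to Z^n$ is a Markov chain under both hypotheses;

(b) $Q$ is the product of the three marginals of $P$.

*Proof:* The sources and codes are given in Section IV. The bound on multiplexing is proved in Section VI. ∎

**Corollary 1.** Let $\psi(\tau^*)=1$. Then $\tau^*$ is the largest number such that $\tau^*\mathcal E^*(R)\subseteq\mathcal E_{\rm mux}(R)$ for all admissible sources and all rates. Moreover,
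$$\inf_{\epsilon_1=\epsilon_2}\tau^*=1-e^{-1},\qquad \inf_{\epsilon_1,\epsilon_2}\tau^*=1-e^{-1/2}.$$
No finite $L$ gives $\mathcal E^*(R)\subseteq\mathcal E_{\rm mux}(LR)$ for all admissible sources and rates.

*Proof:* The first and last claims follow from Theorem 1 and from Theorem 2 with $\gamma\downarrow0$. For the infima, note that
$$1-e^{-(1-\epsilon)\kappa}\le c_\epsilon(\kappa)\le1-\epsilon^\kappa.$$
Hence $(1-\epsilon)\kappa_\epsilon(\tau)\le\ln\frac1{1-\tau}$, with equality in the limit $\epsilon\uparrow1$. Therefore
$$\psi(\tau)\le\Big(1+\frac{\epsilon_+-\epsilon_-}{1-\epsilon_-}\Big)\ln\frac1{1-\tau},$$
and this is asymptotically tight as $\epsilon_-\uparrow1$. The bracket equals 1 for equal constraints. In general it is less than 2, and it tends to 2 when $(1-\epsilon_+)/(1-\epsilon_-)\to0$. ∎

**Example 1.** For $\epsilon_1=\epsilon_2=\epsilon\le1/2$ one finds $\tau^*=1-\epsilon+\epsilon^2$. For the values $(\epsilon_1,\epsilon_2)=(0.1,0.05)$ used in [1], one finds $\tau^*\approx0.9052$. So at these values no admissible source allows the multiplexing region to be scaled up by more than about 10.5%, and one-step sources approach this limit.

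The last theorem keeps both structural assumptions of [1] and adds only memory.

**Theorem 3.** Consider one-step sources that satisfy both (a) and (b) of Theorem 2.

1. Let $\epsilon_1<\epsilon_2\le(1+\epsilon_1)/2$ and $\gamma>0$. There are such a source, rates $R$, and $\theta\in\mathcal E^*(R)$ with positive entries for which
$$(\tfrac12\theta_1,\theta_2)\in\mathcal E_{\rm mux}(R),\qquad ((\tfrac12+\gamma)\theta_1,\theta_2)\notin\mathcal E_{\rm mux}(R).$$
2. For all $\epsilon_1,\epsilon_2$ there are such a source and rates $R$ for which the supremum of $\theta_1$ over $\mathcal E^*(R)$ strictly exceeds its supremum over $\mathcal E_{\rm mux}(R)$.

*Proof:* See Sections IV and VI. ∎

Part 1 shows that the tradeoff found in [1] can be improved substantially. Part 2 shows that even the boost $(1-\epsilon)^{-1}$ can be exceeded, although the margin we prove is small. In both examples $Z_t$ is constant. We do not determine the exact worst-case factor within this narrower class.

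## IV. Sources and Achievability Schemes

Random variables introduced below are independent of each other and across time, unless their definitions say otherwise.

### A. Common ingredients

Let $\Pi_t$ be i.i.d. uniform permutations of $[m]$, and let $S_t=\Pi_t\Pi_{t-1}^{-1}$. The $S_t$ are i.i.d. uniform. For each $t\in\{0,\dots,n\}$, the permutation $\Pi_t$ is independent of $S^n$, and $(S^n,\Pi_t)$ determines $\Pi^n$.

In all our sources, under $\mathcal H=0$, the transmitter observes $X_t=(S_t,U_t)$, where $U_t=(U_{t,1},\dots,U_{t,m})$ consists of $r$-bit strings. The relay's observation includes $\Pi_t$. The permutations are the only cause of memory, so the second condition of Definition 3 holds.

The transmitter can compute $J_t=S_t\cdots S_1(1)$. Then
$$\Pi_t^{-1}(J_t)=\Phi\quad\text{for all }t\in[n],\qquad\text{where }\Phi=\Pi_0^{-1}(1).\tag{3}$$
The phase $\Phi$ is uniform on $[m]$ and independent of $X^n$. The *guessing message* is $(J_t,U_{t,J_t})_{t\le n}$. Its rate is $\rho=r+\lceil\log m\rceil$.

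Identify $r$-bit strings linearly with $\mathbb F_{2^r}$. A *multiplier* $A$ is a uniform nonzero field element. The *$s$-bit hash* of $U$ is the first $s$ bits of $AU$. If $U$ is uniform, its hash is uniform given $A$.

Let $q=2^\ell$ and $d\ge2$. Two elements $(v,\sigma),(v',\sigma')$ of $\mathbb F_q^{d-1}\times\mathbb F_q$ are *incident* if $\sigma+\sigma'=\langle v,v'\rangle$. A uniform incident pair has entropy $(2d-1)\ell$, and each member is uniform with entropy $d\ell$.

### B. Sources for Theorem 2

**Source 1.** For $j=1,2$ put $w_j=\lceil(1-\epsilon_j)m\rceil$ and $W_t^{(j)}=\Pi_t([w_j])$. The $U_{t,i}$ are uniform. Let $V^{(j)}_{t,i}$ be the $s_j$-bit hash of $U_{t,i}$ with multiplier $A^{(j)}_{t,i}$, and set
$$O_t^{(j)}=\big(V^{(j)}_{t,i}\oplus K_t^{(j)}\big)_{i\in W_t^{(j)}},$$
$$Y_t=(\Pi_t,A_t^{(1)},O_t^{(1)}),\qquad Z_t=(\Pi_t,A_t^{(2)},O_t^{(2)}).$$
Under $\mathcal H=0$ the offsets $K_t^{(j)}$ are zero. Under $\mathcal H=1$ they are uniform, and the $S_t$ are replaced by uniform permutations independent of everything else.

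Send the guessing message on both links. Center $j$ accepts if, for every $t$, the index $J_t$ lies in $W_t^{(j)}$ and entry $J_t$ of $O^{(j)}_t$ equals the hash of the received string. By (3), $\alpha_{j,n}=1-w_j/m\le\epsilon_j$. Acceptance under $\mathcal H=1$ requires all $n$ offsets $K_t^{(j)}$ to vanish, so $\beta_{j,n}\le2^{-ns_j}$. Thus
$$(s_1,s_2)\in\mathcal E^*(\rho,\rho).$$
For property (a), replace $Z_t$ by a constant and take $\theta=(s_1,0)$.

**Source 2.** This source has property (b). Let $\epsilon_1=\epsilon_2=\epsilon$. Take the variables of Source 1 with $j=1$ and drop this index. Now let the offset $K_t$ be uniform under $\mathcal H=0$. Let $B_t=(B_{t,k})_{k\in\{0,1\}^s}$ be a table of uniform $b$-bit strings, and set
$$Y_t=(\Pi_t,A_t,O_t,B_t),\qquad Z_t=(K_t,B_{t,K_t}).$$
The alternative is the product of the marginals.

The transmitter sends the guessing message. If $J_t\in W_t$, the relay solves for $K_t$ and sends the corresponding table entry. Otherwise it sends zeros. The receiver accepts if all $n$ strings match its own. Then $\alpha_{2,n}\le\epsilon$ and $\beta_{2,n}=2^{-nb}$, so
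$$(0,b)\in\mathcal E^*(\rho,b).$$

### C. Sources for Theorem 3

In both sources $Y_t=(\Pi_t,G_t)$, the observation $Z_t$ is constant, and the alternative is the product of the marginals. The relay sends at most one bit, so we take $R_2=0$. Subschemes are selected through a partition of $\mathcal X^n$, and hence independently of $\Phi$.

**Source 3.** Let $m=2$ and let $\ell$ be even. Let $(U_{t,1},U_{t,2})$ be a uniform incident pair, and let $G_t=U_{t,\Pi_t(1)}$. Put $\delta=\epsilon_2-\epsilon_1\le1-\epsilon_2$.

- With probability $2\delta$, send the guessing message. If $J_t=\Pi_t(1)$ and the received symbol equals $G_t$ for all $t$, both centers accept. If $J_t=\Pi_t(2)$ and the received symbol is incident to $G_t$ for all $t$, only the relay accepts.
- With probability $1-\epsilon_2-\delta$, send $U^n$. Both centers accept if $G_t=U_{t,\Pi_t(1)}$ for all $t$.
- With the remaining probability, send only a flag.

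In all other cases the centers reject. By (3), their acceptance probabilities under $\mathcal H=0$ tend to $1-\epsilon_1$ and $1-\epsilon_2$. Under $\mathcal H=1$, an equality test is passed with probability at most $2^{-nd\ell}$, and the incidence test with probability at most $2^{-n\ell}$. Hence
$$(\ell,d\ell)\in\mathcal E^*(R)\quad\text{for}\quad R_1=(1-\epsilon_2)(2d-1)\ell+\delta(\ell+2).\tag{4}$$
Multiplexing attains $(\ell/2,d\ell)$ at this rate. It sends $U^n$ with probability $1-\epsilon_2$, and sends $\ell/2$ bits of each $U_{t,i}$ with probability $\delta$.

**Source 4.** Fix $m\ge\max\{3,1/\epsilon_1\}$ and $d=3$. For each edge $\{i,k\}$ of the complete graph on $[m]$, draw a uniform incident pair $(a_{ik},a_{ki})$. Here we omit the time index. Let $U_i=(a_{ik})_{k\ne i}$, so that $r=3(m-1)\ell$. Put
$$W=\Pi([m-1]),\qquad s=\lceil\sqrt\ell\rceil,\qquad \pi=\frac{s}{s+\ell},\qquad u=\pi\ell=(1-\pi)s.$$
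With probability $\pi$, let $G=(i,k,a_{ik})$ for a uniform ordered pair of distinct elements of $W$. Otherwise, let $G$ consist of a uniform $i\in W$, a multiplier, and the resulting $s$-bit hash of $U_i$.

Send the guessing message with probability $(1-\epsilon_1)m/(m-1)\le1$. Otherwise the relay rejects. From $U_{t,J_t}$ the relay can check:

- $3\ell$ bits of $G_t$, if it is an edge sample with $i=J_t$;
- $\ell$ bits, by incidence, if it is an edge sample with $k=J_t$;
- $s$ bits, if it is a hash sample with $i=J_t$.

The relay accepts if all checks succeed and at least $5un/(m-1)-n^{2/3}$ bits were checked.

Under $\mathcal H=0$ and given $\Phi\ne m$, the numbers of checked bits are i.i.d. with mean $5u/(m-1)$. So $\varlimsup\alpha_{1,n}\le\epsilon_1$. Under $\mathcal H=1$, the revealed values are independent and uniform given $X^n$, the indices, and the multipliers. Each checked bit therefore halves the probability of passing. Thus
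$$\Big(\frac{5u}{m-1},0\Big)\in\mathcal E^*(R)\quad\text{for}\quad R_1=(1-\epsilon_1)\frac{m\rho}{m-1}.\tag{5}$$

## V. Proof of Theorem 1

The converse turns an arbitrary code into fixed-length codes of vanishing type-I error.

**Lemma 1.** If the source is admissible and $\theta\in\mathcal E^*(R)$, then for all $\kappa\ge0$,
$$\big(c_{\epsilon_1}(\kappa)\theta_1,\;c_{\epsilon_2}(\kappa)\theta_2\big)\in\mathcal E_0(\kappa R).$$

To deduce the theorem, serve both centers with probability $1-\epsilon_+$, using $\kappa=\kappa_{\epsilon_+}(\tau)$. This gives both of them the fraction $\tau$, because $c_{\epsilon_-}\ge c_{\epsilon_+}$. With probability $\epsilon_+-\epsilon_-$, serve only the center with the stricter constraint, using $\kappa=\kappa_{\epsilon_-}(\tau)$. The average rate pair is $\psi(\tau)R$.

*Proof of Lemma 1:* Two codes can be time-shared by accepting only when both accept. By (1), their type-II errors multiply, up to the factor $C_0$. It therefore suffices to treat an integer $\kappa=k\ge1$.

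Fix $\gamma>0$ and let $\theta_j'=\max\{\theta_j-\gamma,0\}$. For every large $n$ there is a code with
$$\alpha_{j,n}\le\epsilon_j+\gamma,\qquad\beta_{j,n}\le2^{-n\theta_j'},\qquad\mathbb E_P[\mathrm{len}(\mathsf M_j)]\le n(R_j+\gamma).$$
We may take the messages to be prefix-free, because encoding their lengths costs $O(\log n)$ bits on average.

*Layers.* We will choose $1/\gamma\le n_1<\dots<n_k$ successively. Layer $i$ is a stationary renewal process on $\mathbb Z$ with gaps uniform on $\{n_i,n_i+1\}$. Its intensity $\nu_i$ is less than $1/n_i$. Each renewal point starts a block of length $n_i$, on which we run the code of that length.

The layers are independent of each other and of the source. Each is a function of an irreducible aperiodic finite Markov chain, and is thus mixing. The product of a mixing process and an ergodic process is ergodic [14, Sec. 2.6]. So the source and the layers are jointly ergodic under $\mathcal H=0$.

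*Coverage.* Fix a center $j$, and call a block *good* if $j$ accepts on it. Let $\mathcal F_0=\emptyset$ and $n_0=0$. Let $\mathcal F_i$ consist of the good blocks of layer $i$ and those members of $\mathcal F_{i-1}$ that meet none of them. The blocks in $\mathcal F_i$ are disjoint. Let $C_i$ be their union, and let $f_i=\Pr[0\in C_i]$ under $\mathcal H=0$.

If $0\notin C_i$, then at least one of the following holds:

- $0$ lies in no block of layer $i$;
- $0$ is within distance $n_{i-1}$ of an endpoint of a block of layer $i$;
- $0$ lies in a block of layer $i$ that is not good, and $0\notin C_{i-1}$.

The first two events have probability $O((n_{i-1}+1)/n_i)$. By stationarity and the independence of layer $i$, the third has probability
$$\nu_i\,\mathbb E\Big[\mathbb 1\{j\text{ rejects on }[n_i]\}\cdot\big|[n_i]\setminus C_{i-1}\big|\Big]\le(\epsilon_j+\gamma)(1-f_{i-1})+\mathbb E\Big|\frac{|[n_i]\cap C_{i-1}|}{n_i}-f_{i-1}\Big| .$$
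The last term tends to 0 as $n_i\to\infty$, by the ergodic theorem. We can thus choose $n_i$ so that $1-f_i\le\epsilon_j(1-f_{i-1})+2\gamma$ for both centers. Then
$$f_k\ge1-\epsilon_j^k-2k\gamma.$$

*The new code.* At blocklength $N$, send the messages of all blocks contained in $[N]$. By the ergodic theorem, two statements hold almost surely as $N\to\infty$. The number of bits per symbol on link $j$ converges to at most $k(R_j+\gamma)$. The members of $\mathcal F_k$ inside $[N]$ cover a fraction of $[N]$ that tends to $f_k$. By Fubini's theorem we can fix a realization of the layers for which this holds $P$-almost surely, for both links and both centers.

A terminal whose message would exceed $Nk(R_j+2\gamma)$ bits sends an abort flag instead, and all later centers reject. Otherwise, center $j$ accepts if some family of disjoint good blocks in $[N]$ has total length at least $(1-\epsilon_j^k-3k\gamma)N$. Both type-I error probabilities tend to 0.

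There are at most $T=kN/n_1$ blocks, and so at most $2^T$ families. A disjoint family cuts $[N]$ into at most $2T+1$ intervals. By (1) and the union bound,
$$\beta_{j,N}\le(2C_0^2)^{T}\,2^{-N\theta_j'(1-\epsilon_j^k-3k\gamma)}.$$
Since $T\le k\gamma N$, letting $\gamma\downarrow0$ proves the lemma. ∎

## VI. Converse Proofs to Theorems 2 and 3

We use two elementary facts. First, let $D_j$ be the divergence between the two laws of what center $j$ sees. Data processing gives $D_j\ge(1-\alpha_{j,n})\log(1/\beta_{j,n})-1$. So codes with vanishing type-I error satisfy
$$\theta_j\le\varliminf D_j/n.\tag{6}$$

Second, suppose that every subscheme serving the center $j_\pm$ with constraint $\epsilon_\pm$ needs first-link rate at least $x_\pm$, where $0\le x_-\le x_+$. Then subscheme $\mathcal I$ has rate at least $x_-\mathbb 1\{j_-\in\mathcal I\}+(x_+-x_-)\mathbb 1\{j_+\in\mathcal I\}$. Averaging over $\mathcal I$ shows that multiplexing needs first-link rate at least
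$$(1-\epsilon_+)x_++(\epsilon_+-\epsilon_-)x_-.\tag{7}$$

We also need two lemmas.

**Lemma 2.** Let the $r$-bit strings $U=(U_1,\dots,U_m)$ and a discrete variable $\Omega$ have any joint law. Let $V_i$ be the $s$-bit hash of $U_i$, where $s\le r$ and the multipliers $A=(A_1,\dots,A_m)$ are independent of each other and of $(U,\Omega)$. Put
$$h=m(s+2),\qquad\Lambda=\{i:P_{U_i|\Omega}(U_i|\Omega)>2^{-h}\}.$$
Then $H(U_i|\Omega,\Lambda=\lambda)\le h$ for $i\in\lambda$, and for every $W\subseteq[m]$,
$$\sum_{\lambda:\,\lambda\cap W=\emptyset}\Pr[\Lambda=\lambda]\,\big(s|W|-H(V_W|A,\Omega,\Lambda=\lambda)\big)\le1.$$

*Proof:* See Appendix A. ∎

**Lemma 3.** Let $(a,a')$ be any random incident pair and $\Omega$ any discrete variable. Put
$$x=(2d-1)\ell-H(a,a'|\Omega),\qquad y=2d\ell-H(a|\Omega)-H(a'|\Omega).$$
Then $y\le x+\ell$ and $y\le(1+1/d)(x+1)$.

*Proof:* See Appendix B. ∎

### A. Source 1

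We prove Theorem 2 with $8\gamma$ in place of $\gamma$, where $\gamma<1/8$.

As $m\to\infty$, the probability that $W_t^{(j)}$ meets a given $k$-element set tends to $1-\epsilon_j^k$. Choose $m\ge2$ so that it is at most $c_{\epsilon_j}(k)+\gamma$ for all $k\le m$ and both $j$. Only finitely many $k$ matter, because the bound is trivial once $\epsilon_j^k\le\gamma$. Next choose $s_1\ge(\log m!)/\gamma$ and $s_2\ge s_1/\gamma$. Finally, take $r$ large.

Define
$$F_t^{(j)}=V^{(j)}_{t,\Pi_t(1)},\qquad\Delta_t^{(j)}=\big(V^{(j)}_{t,i}\oplus F_t^{(j)}\big)_{i\in W_t^{(j)}}.$$
Without a time index, these symbols denote the whole sequences. Let $\Gamma$ consist of $S^n$, $\Pi^n$, and all multipliers. We claim that if $H(\mathsf M_1)\le n\kappa\rho$, then under $\mathcal H=0$,
$$ns_j-H(F^{(j)}|\mathsf M_1,\Delta^{(1)},\Delta^{(2)},\Gamma)\le ns_j\big(c_{\epsilon_j}(\kappa)+4\gamma\big).\tag{8}$$

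Fix $j$. Let $\Omega_t$ consist of $\mathsf M_1$, $S^n$, $U^{t-1}$, and all pairs $(A^{(j')}_{t'},V^{(j')}_{t'})$ with $(j',t')\ne(j,t)$. Then $A_t^{(j)}$, $\Pi_t$, and $(U_t,\Omega_t)$ are mutually independent. Let $\Lambda_t$ be the set given by Lemma 2 for $(U_t,\Omega_t)$ and $s=s_j$.

By the chain rule, and because $(S^n,\Pi_t)$ determines $\Pi^n$, the entropy in (8) is at least
$$\sum_tH\big(F_t^{(j)}\,\big|\,\Delta_t^{(j)},A_t^{(j)},\Pi_t,\Omega_t,\Lambda_t\big).$$
Given $\Pi_t$, the pair $(F_t^{(j)},\Delta_t^{(j)})$ determines the hashes indexed by $W_t^{(j)}$, and $\Delta_t^{(j)}$ carries at most $(w_j-1)s_j$ bits. By Lemma 2, the $t$-th term is therefore at least $s_j\Pr[W_t^{(j)}\cap\Lambda_t=\emptyset]-1$. By the choice of $m$ and concavity, the left side of (8) is at most
$$ns_j\big(c_{\epsilon_j}(\bar k)+\gamma\big)+n,\qquad\text{where }\bar k=\frac1n\sum_t\mathbb E|\Lambda_t|.$$

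To bound $\bar k$, note that the first part of Lemma 2 gives
$$H(U_t|\Omega_t)\le m+mr-(r-h)\,\mathbb E|\Lambda_t|.$$
On the other hand, conditioning on all multipliers and hashes and using the chain rule gives
$$\sum_tH(U_t|\Omega_t)\ge nmr-n\kappa\rho-nm(s_1+s_2).$$
Hence
$$\bar k\le\frac{\kappa\rho+m(s_1+s_2+1)}{r-h}\le(1+\gamma)\kappa+\gamma$$
for large $r$, uniformly in $n$ and $\kappa$. This implies $c_{\epsilon_j}(\bar k)\le c_{\epsilon_j}(\kappa)+2\gamma$. Since $s_j\ge1/\gamma$, claim (8) follows.

We now bound the divergences. The two laws of $\Gamma$ are at divergence at most $n\log m!$. Given $\Gamma$, the triple $(\mathsf M_1,\Delta^{(1)},\Delta^{(2)})$ has the same law under both hypotheses. The remaining part of $O^{(j)}$ is $F^{(j)}\oplus K^{(j)}$, which under $\mathcal H=1$ is uniform and independent of the rest. The chain rule and data processing give
$$D_j\le n\log m!+ns_1\mathbb 1\{j=2\}+ns_j-H(F^{(j)}|\mathsf M_1,\Delta^{(1)},\Delta^{(2)},\Gamma).$$
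By (6) and (8), every $\theta'\in\mathcal E_0(\kappa\rho,R_2)$ satisfies $\theta_j'\le s_j(c_{\epsilon_j}(\kappa)+6\gamma)$, whatever $R_2$ is.

A subscheme that gives center $j$ the exponent $\tau s_j$ thus needs rate at least $\rho\,\kappa_{\epsilon_j}(\tau-6\gamma)$. By (7), $L\ge\psi(\tau-6\gamma)$. If $\epsilon_1=\epsilon_2$, the relay's constraint alone gives this conclusion, which proves variant (a). ∎

### B. Source 2

Choose the parameters as above, with $s=s_1$ so large that also
$$2^{-\gamma s}\,\psi(1-8\gamma)\le\gamma(1-\epsilon).$$
Then take $b\ge(s+\log|\mathcal X|)/\gamma$. Write $B_K=(B_{t,K_t})_{t\le n}$. Because the alternative is a product,
$$D_2\le I(\mathsf M_1;Y^n)+I(\mathsf M_2;Z^n)\le n\gamma b+I(\mathsf M_2;B_K|K^n).$$

Let $\Xi=(\mathsf M_1,\Gamma,O^n)$. The tables are independent of $(\Xi,K^n)$, and $\mathsf M_2$ is a function of $\Xi$ and the tables. Order the table entries lexicographically and define
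$$g_{t,k}(\xi)=I(\mathsf M_2;B_{t,k}\mid\text{earlier entries},\,\Xi=\xi).$$
Then $g_{t,k}\le b$ and $\sum_{t,k}\mathbb E\,g_{t,k}(\Xi)\le H(\mathsf M_2)$. Since the entries are independent, conditioning on more of them increases each such term. Therefore
$$I(\mathsf M_2;B_K|K^n)\le I(\mathsf M_2;B_K|K^n,\Xi)\le\sum_t\mathbb E\,g_{t,K_t}(\Xi)\le2^{-\gamma s}H(\mathsf M_2)+b\sum_t\Pr[E_t],$$
where $E_t$ is the event $P_{K_t|\Xi}(K_t|\Xi)>2^{-\gamma s}$.

Given $\Xi$ and $E_t$, the offset takes at most $2^{\gamma s}$ values. So
$$s\Pr[E_t]\le s-H(K_t|\Xi)+1+\gamma s.$$
Also $H(K^n|\Xi)=H(F|\mathsf M_1,\Delta,\Gamma)$, because $F\oplus K^n$ is independent of $(F,\mathsf M_1,\Delta,\Gamma)$. Now (8) gives $\sum_t\Pr[E_t]\le n(c_\epsilon(\kappa)+6\gamma)$. Hence every $\theta'\in\mathcal E_0(\kappa\rho,\kappa'b)$ satisfies
$$\theta_2'/b\le c_\epsilon(\kappa)+7\gamma+2^{-\gamma s}\kappa'.$$

Average this bound over the subschemes that serve the receiver. By concavity,
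$$\tau\le c_\epsilon\Big(\frac L{1-\epsilon}\Big)+7\gamma+\frac{2^{-\gamma s}L}{1-\epsilon}.$$
If $L<\psi(\tau-8\gamma)$, the first term is less than $\tau-8\gamma$ and the last is at most $\gamma$, a contradiction. This completes the proof of Theorem 2. ∎

### C. Source 3

We begin with a bound that holds for Sources 3 and 4. In both, $G_t$ is the output of a memoryless channel with input $(\Pi_t,U_t)$. With $\Omega_t=(\mathsf M_1,S^n,U^{t-1})$,
$$D_2\le D_1=I(\mathsf M_1;Y^n)\le I(S^n;\Pi^n)+I(\mathsf M_1;G^n|S^n,\Pi^n)\le n\log m!+\sum_tI(\Omega_t;G_t|\Pi_t).$$
Moreover, $\sum_tI(\Omega_t;U_t)\le H(\mathsf M_1)$, and $(U_t,\Omega_t)$ is independent of $\Pi_t$ and of the channel noise.

Suppose now that $I(\Omega;G|\Pi)\le\eta I(\Omega;U)+\eta'$, with $\eta\ge0$, for all $\Omega$ having this independence property. Then by (6),
$$\theta'\in\mathcal E_0(R')\quad\Longrightarrow\quad\theta_1',\theta_2'\le\eta R_1'+\eta'+\log m!.\tag{9}$$

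For Source 3 we have $I(\Omega;U)=x$ and $I(\Omega;G|\Pi)=y/2$ in the notation of Lemma 3. Hence
$$\theta_j'\le1+\tfrac12\min\big\{R_1'+\ell,\;(1+1/d)(R_1'+1)\big\}.$$
Assume without loss of generality that $\gamma\le1/2$, and take $d>1/(2\gamma)$. The exponent $d\ell$ at the receiver needs rate at least $x_+=(2d-1)\ell-2$. The exponent $(\frac12+\gamma)\ell$ at the relay needs rate at least
$$x_-=\frac{(1+2\gamma)\ell-2}{1+1/d}-1 .$$
For large $\ell$ we have $0\le x_-\le x_+$. If multiplexing attained both exponents, comparing (7) with (4) would give $x_-\le\ell+2+2/\delta$. This fails for large $\ell$, because $1+2\gamma>1+1/d$. Part 1 of Theorem 3 follows. ∎

### D. Source 4

Here $m$ is fixed, $\ell\to\infty$, and all $o(1)$ terms are uniform in $\Omega$. Let $\Lambda$ be as in Lemma 2, and note that $h=o(\ell)$.

For an edge $e=\{i,k\}$ and a value $\lambda$ of $\Lambda$, let $\ell x_e$ and $\ell y_e$ be the quantities of Lemma 3 for $(a_{ik},a_{ki})$, computed conditionally on $\Lambda=\lambda$. Let $z_e=|\lambda\cap e|$. Expectations below are over $\Lambda$.

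The pairs on different edges are independent, so
$$\ell\,\mathbb E\sum_ex_e\le I(\Omega,\Lambda;U)\le I(\Omega;U)+m.\tag{10}$$
Lemma 2 with $W=\{i\}$ gives $I(\Omega;V_i|A_i)\le s\Pr[i\in\Lambda]+1$. After averaging over $\Pi$, the sampled index or pair is uniform over all indices or ordered pairs in $[m]$. Since $\sum_ez_e=(m-1)|\lambda|$, we obtain
$$I(\Omega;G|\Pi)\le\frac u{m(m-1)}\,\mathbb E\sum_e(y_e+z_e)+1.\tag{11}$$

We always have $x_e\ge0$ and $y_e\le6$. Lemma 3 gives $y_e\le\frac43x_e+o(1)$. The first part of Lemma 2 gives $x_e\ge3-o(1)$ if $z_e=1$, and $x_e\ge5-o(1)$ if $z_e=2$. Put
$$\mu=\frac53-\frac1{9(m-1)}\ge\frac43 .$$
Up to $o(1)$, the quantity $y_e+z_e-\mu x_e$ is then at most $0$, $5-3\mu$, and $8-5\mu$ for $z_e=0,1,2$, respectively. In all three cases,
$$y_e+z_e-\mu x_e\le\frac{z_e}{3(m-1)}-\frac13\mathbb 1\{z_e=2\}+o(1).$$
Summed over the edges, the right side equals $\frac13\big(|\lambda|-\binom{|\lambda|}2\big)+o(1)$, which is at most $\frac13+o(1)$. Combining this with (9)–(11) and using $u\to\infty$, every $\theta'\in\mathcal E_0(R')$ satisfies
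$$\theta_1'\le\frac u{m(m-1)}\Big(\frac{\mu R_1'}\ell+\frac13+o(1)\Big).$$

At the rate in (5), some subscheme serving the relay has $R_1'\le R_1/(1-\epsilon_1)=(3m+o(1))\ell$. So multiplexing gives the relay an exponent of at most
$$\frac u{m(m-1)}\Big(5m-\frac1{3(m-1)}+o(1)\Big).$$
For large $\ell$ this is less than the exponent $5u/(m-1)$ in (5). Part 2 of Theorem 3 follows. ∎

## Appendix A: Proof of Lemma 2

Given $\Omega=\omega$, fewer than $2^h$ values of $U_i$ have probability above $2^{-h}$. This proves the first claim.

Fix $(\omega,\lambda)$ with $\lambda\cap W=\emptyset$ and $p=\Pr[\Lambda=\lambda|\Omega=\omega]>0$. Draw $U,U'$ independently from the conditional law given $(\omega,\lambda)$. For $i\in W$, each value of $U_i$ has conditional probability at most $2^{-h}/p$. So $U$ and $U'$ agree in some coordinate of $W$ with probability at most $m2^{-h}/p$.

If they differ in every coordinate of $W$, their hashes on $W$ agree with probability at most $2^{-s|W|}$ over the multipliers. Shannon entropy is at least collision entropy, so Jensen's inequality gives
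$$s|W|-H(V_W|A,\Omega=\omega,\Lambda=\lambda)\le\log\big(1+m2^{sm-h}/p\big)=\log\big(1+m4^{-m}/p\big).$$
The mean of $1/p$ over $(\Omega,\Lambda)$ is at most $2^m$. A second use of Jensen's inequality bounds the sum in the lemma by $\log(1+m2^{-m})\le1$. ∎

## Appendix B: Proof of Lemma 3

The first inequality is subadditivity of entropy. For the second it suffices to treat constant $\Omega$ and then average.

Give $\mathbb F_q^d$ the uniform probability measure, and let $\chi$ be a nontrivial additive character of $\mathbb F_q$. Let $T$ be the operator with kernel
$$q\,\mathbb 1\{\sigma+\sigma'=\langle v,v'\rangle\}-1=\sum_{z\ne0}\chi\big(z(\sigma+\sigma'+\langle v,v'\rangle)\big).$$
The kernel is bounded by $q$, so $\|T\|_{1\to\infty}\le q$.

The operator maps $g(v')\chi(z\sigma')$ to zero if $z=0$, and otherwise to $\chi(z\sigma)\,\mathbb E_{v'}[g(v')\chi(z\langle v,v'\rangle)]$. Parseval's identity therefore gives $\|T\|_{2\to2}=q^{-(d-1)/2}$.

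Apply the Riesz–Thorin theorem with weight $(d-1)/(d+1)$ on the first bound. It yields $\|T\|_{p\to p'}\le1$ for $p=1+1/d$ and its conjugate exponent $p'$. Writing $\mathbb E_{\rm inc}$ for the mean over uniform incident pairs, we get for all $f,g\ge0$
$$\mathbb E_{\rm inc}[f(a)g(a')]=\mathbb Ef\cdot\mathbb Eg+\langle f,Tg\rangle\le2\|f\|_p\|g\|_p.$$

Let $f^p$ and $g^p$ be the densities of the actual laws of $a$ and $a'$. Both norms equal 1. Under the actual joint law, $\log(f(a)g(a'))$ has mean $y/p$. The divergence of that law from the uniform law on incident pairs is $x$. The Gibbs variational inequality gives
$$y/p-x\le\log\mathbb E_{\rm inc}[f(a)g(a')]\le1.\qquad∎$$
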